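# Beating √T Likelihood Regret under Adaptive Label Shift Requires Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the first stage of online label shift adaptation, in which $K$ class proportions are fitted to a stream of classifier scores by likelihood maximization. Soft-Bayes does this with $K$ stored numbers and regret $\tilde O(\sqrt{KT})$, while second-order methods reach logarithmic regret by storing much more. We prove that memory forces this gap.

We consider randomized estimators that keep $M$ bits between rounds and see a possibly miscalibrated classifier only through its scores. The class-conditional distributions are fixed, but the labels may react to the estimates. Let $\delta\in(0,1)$ be fixed, $K$ large, $T\ge K$ polynomial in $K$, and $K\le M\le K^{2-\delta}$. Then the worst-case likelihood regret is at least $K^{1-\delta}\sqrt{T/M}$. Among estimators with nearly linear memory, Soft-Bayes is therefore optimal up to a factor $K^{o(1)}$. For bounded scores and the same horizons, the minimax regret is $\sqrt T$ up to logarithmic factors for every memory size from order $K\log K$ to $K^{2-\delta}$. It falls to $O(K\log T)$ with $O(K^2\log T)$ bits. The lower bounds also hold for online portfolio selection in adaptive markets.

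## 1 INTRODUCTION

Under label shift, the class proportions change between training and deployment while the distribution of features within each class stays the same. A classifier can be corrected once the new proportions are known, so most methods begin by estimating them. One family inverts a confusion matrix [Lipton et al., 2018]. Another maximizes the likelihood of the unlabeled features [Saerens et al., 2002, Garg et al., 2020]. For a predictor $f$ and source proportions $\pi_{\rm tr}$, the likelihood approach minimizes the loss

$$\tilde\ell(x;\pi)=-\log\big(q(x)^\top\pi\big),\qquad q(x)=f(x)\oslash\pi_{\rm tr},\tag{1}$$

over the probability simplex, where $\oslash$ is coordinatewise division.

For data arriving in a stream, Wu et al. [2021], Bai et al. [2022] and Baby et al. [2023] track drifting proportions through confusion matrices. Jeong et al. [2026] instead minimize (1) online with the Soft-Bayes algorithm of Orseau et al. [2017], which needs one cheap update per sample and no projection. They analyze a stationary stream. Their starting point, however, is the $\tilde O(\sqrt{KT})$ regret bound of Soft-Bayes, which holds for every label sequence and every $f$, calibrated or not. One would like to know whether an equally light procedure can have a better guarantee of this generality.

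Without a limit on resources, much better guarantees exist. The loss (1) is that of online portfolio selection, for which Cover [1991] obtained regret $O(K\log T)$. Later work made logarithmic regret cheaper to compute [Hazan et al., 2007, Luo et al., 2018, Mhammedi and Rakhlin, 2022, Zimmert et al., 2022, Jézéquel et al., 2022], partly in response to an open problem of van Erven et al. [2020]. These methods retain the past scores or a $K\times K$ matrix. A recent preprint attains $O(K\log T)$ with memory independent of $T$ [arXiv:2612.38058]. We know of no earlier theorem showing that superlinear memory is necessary. The memory lower bounds for prediction with experts concern a different regime, with fewer bits than experts [Peng and Rubinstein, 2023].

The closest results come from convex optimization. Dagan et al. [2019] showed that finding an approximate null vector in a stream can require quadratic memory. Marsden et al. [2022] and Chen and Peng [2023] proved that limited memory forces superlinearly many gradient queries. Blanchard [2024] studied feasibility problems with accuracy $\epsilon$ in dimension $d$. Up to powers of $d$, he proved that algorithms with $d^{1+\delta}$ bits need $\epsilon^{-\beta+o(1)}$ queries. Here $\beta=2(1-\delta)/(1+1.01\delta)$ for deterministic algorithms, and $\beta=2(1-4\delta)$ for randomized ones.

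Such a bound can be turned into a regret bound of order $T^{1-1/\beta}$, again up to powers of the dimension. This is informative only below about $K^{4/3}$ bits, or $K^{9/8}$ bits for randomized algorithms. Its exponent approaches $1/2$ only when the memory is nearly linear. It leaves open that, for example, $K^{3/2}$ bits suffice for logarithmic regret.

## 2 CONTRIBUTIONS

We show that the exponent $1/2$ persists until the memory is nearly quadratic. The results hold for large $K$ and allow randomization and unlimited computation within each round.

- **Soft-Bayes is nearly optimal for its memory.** For polynomial horizons $T\ge K$ and $K\le M\le K^{2-\delta}$, every $M$-bit estimator has worst-case regret at least $K^{1-\delta}\sqrt{T/M}$ (Theorem 5.6). A rounded version of Soft-Bayes matches this up to $K^{o(1)}$ when the memory is nearly linear.

- **For bounded scores there is a threshold at $K^2$ bits.** With $K^{2-\delta}$ bits and a polynomial horizon, the regret is $\Omega(\sqrt T/\log K)$. It is still $T^{1/2-\epsilon}$ with $K^2/\mathrm{polylog}(KT)$ bits (Theorem 5.7). With $O(K^2\log T)$ bits it is $O(K\log T)$ (Proposition 5.8).

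- **A small calibration error does not remove the obstruction.** Requiring calibration error at most $\varepsilon$ only replaces $T$ by about $\varepsilon^2T$ in the first bound (Corollary 5.9).

Our construction borrows from Blanchard [2024] the design of nested levels, each tested through a random probe that is periodically replaced. The principle that few bits cannot determine many approximate null vectors is from Dagan et al. [2019] and Marsden et al. [2022].

The main new step is Lemma 5.2, which shows that defeating a *single* probe already requires relearning the level below. Its proof reruns the estimator from one memory state with many independent probes, a device related to the encoding argument of Chen and Peng [2023]. This is what removes the dependence of the exponent on $M$.

The lower bounds concern regret in the loss (1), for a predictor that is not exactly calibrated. Against randomized estimators they use labels that react to the estimates. They make no claim about i.i.d. streams.

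## 3 PROBLEM SETUP AND OVERVIEW

### 3.1 DEFINITIONS AND ASSUMPTIONS

**Notations.** We write $[K]=\{1,\dots,K\}$, and $\Delta^{K-1}$ is the probability simplex. Throughout, $K,T\ge2$, logarithms are natural, and

$$\Lambda=\log(KT),\qquad \zeta=(KT)^{-2}.$$

**Definition 3.1 (Instances).** An instance consists of a finite feature space, class-conditional distributions $P(x\mid y)$, and a predictor $f$ with values in $\Delta^{K-1}$. The source proportions are uniform. The instance is *bounded* if $\max_i f_i(x)\le3\min_i f_i(x)$ for all $x$. Its calibration error is

$$\mathcal E(f)=\big(\mathbb E_{\rm tr}\|P_{\rm tr}(\cdot\mid x)-f(x)\|_2^2\big)^{1/2}.$$

**Definition 3.2 ($M$-bit Estimators).** An $M$-bit estimator has a state $s_t\in\{0,1\}^M$, with $s_1$ fixed, and a read-only random seed $\omega$ of any length. In round $t$ it outputs $\hat\pi^{(t)}=\mathrm{Out}_t(s_t,\omega)\in\Delta^{K-1}$. It then observes $x_t$ and $q(x_t)$, and moves to

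$$s_{t+1}=\mathrm{Upd}_t(s_t,x_t,q(x_t),\omega).$$

Both maps are arbitrary measurable functions. They may depend on $K$ and $T$, but not on the instance. In particular, the estimator cannot evaluate $f$ on inputs of its own choice.

**Assumption 3.3 (Adaptive Label Shift).** The label $y_t$ is drawn from a distribution that may depend on earlier labels and features, on $\hat\pi^{(1)},\dots,\hat\pi^{(t)}$, and on private randomness. Given $y_t$, the feature is drawn from $P(\cdot\mid y_t)$.

### 3.2 PROBLEM FORMULATION

The likelihood regret is

$$R(T)=\sum_{t=1}^T\tilde\ell(x_t;\hat\pi^{(t)})-\min_{\pi\in\Delta^{K-1}}\sum_{t=1}^T\tilde\ell(x_t;\pi).$$

Let $\mathcal R(K,T,M)$ be the infimum, over $M$-bit estimators, of the supremum of $\mathbb E R(T)$ over instances and label processes. Let $\mathcal R_{\rm bd}(K,T,M)$ be the same quantity for bounded instances.

**Goal 1: Nearly Linear Memory.** Determine $\mathcal R$ for estimators whose memory is comparable to that of Soft-Bayes.

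**Goal 2: The Memory Threshold.** Determine how many bits are needed before the dependence on $T$ improves.

Any stream of score vectors is also a sequence of asset returns. Lower bounds on these quantities therefore apply to online portfolio selection.

## 4 PROPOSED CONSTRUCTION

### 4.1 OVERVIEW

The scores encode a random system of homogeneous linear equations that has a solution in the simplex. Whenever the estimate violates an equation, a suitable label makes it lose against that solution.

The equations are arranged in $D$ levels. Only a small random subset of each level, its *probe*, is in use at any time. Seeing all of a level requires defeating about $b$ probes, and we show that defeating one probe requires seeing much of the level below again. Each level thus multiplies the time by $b$ while dividing the tolerance by about $\sqrt b$. This ratio produces $\sqrt T$. Running $G$ such systems in step produces the dependence on $K$.

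**Assumption 4.1 (Parameters).** Let $G,d,k\ge1$ and $D,b\ge2$ be integers, and set

$$n=8bk,\quad \Phi=\min(G,2\cdot4^D),\quad h=\Big\lceil\frac G\Phi\Big\rceil,\quad m=\Big\lceil\frac{\Phi(M+2K)}{nG}\Big\rceil,\quad T_0=\frac{kh}{8\Lambda}.$$

We require

$$Gd\le K,\qquad 4Dn\le d,\qquad k\ge512\,m\Lambda,\qquad T\le b^DT_0 .$$

### 4.2 CONSTRUCTION OF $f$ VIA GAUSSIAN ROWS

Choose $G$ disjoint *groups* of $d$ classes each. For $j\in[G]$, $p\in[D]$ and $i\in[n]$, draw independent rows $a_{j,p,i}\sim N(0,I_d)$. Let $A_{j,p}$ be the $n\times d$ matrix of level-$p$ rows of group $j$, and let $A$ denote all the rows. Put $L=3\sqrt\Lambda$.

Give $2Dn$ of the classes in group $j$ the names $(j,p,i,\sigma)$, with $\sigma\in\{-1,1\}$. The other classes in the group are *neutral*. The feature equals the label, and $f$ is defined as follows.

- For the class $(j,p,i,\sigma)$, the vector $f$ is proportional to $\mathbf 1+\sigma a_{j,p,i}/(2L)$ on the coordinates of group $j$ and is zero elsewhere. Here the entries of $a_{j,p,i}$ are first clipped to $[-L,L]$.
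- For a neutral class of group $j$, the vector $f$ is uniform on that group.
- For a class outside every group, $f$ is uniform. Such classes never occur in the stream.

If $G=1$ and $d=K$, the instance is bounded.

We call $A$ *regular* if three conditions hold:

1. No entry exceeds $L$ in absolute value.
2. $\|A_{j,p}\|_{\rm op}\le3\sqrt d$ for all $j$ and $p$.
3. For each $j$, some $z_j^*\in\Delta^{d-1}$ satisfies $A_{j,p}z_j^*=0$ for all $p$.

Lemma A.1 shows that $A$ is regular with probability at least $1-3\zeta$.

### 4.3 CONSTRUCTION OF THE LABEL PROCESS

For $\pi\in\Delta^{K-1}$, let $z_j(\pi)\in\Delta^{d-1}$ be its normalized restriction to group $j$. If that group has mass zero, take $z_j(\pi)$ to be uniform. Define tolerances and fractions by

$$\tau_D=\frac1{64\sqrt d},\qquad \tau_{p-1}=\frac{\tau_p}{3072}\sqrt{\frac kd},\qquad \varphi_p=4^{p-D-1}.$$

A probe $V_{j,p}$ is a uniformly random $k$-element subset of $[n]$. All probes are drawn independently. At a point $\pi$, we use the following terms.

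- Group $j$ is *$p$-rough* if $|a_{j,p,i}^\top z_j(\pi)|>\tau_p$ for more than $n/4$ indices $i$.
- Group $j$ is *$p$-caught* if $|a_{j,p,i}^\top z_j(\pi)|>\tau_p/2$ for some $i\in V_{j,p}$.
- Level $p$ *fails* if more than $\varphi_pG$ groups are $p$-rough.
- Level $p$ *fires* if more than $\varphi_pG/2$ groups are $p$-caught.

We will repeatedly use that

$$\text{every integer greater than }\varphi_1G/2\text{ is at least }h.\tag{2}$$

**Algorithm 1** Label process

1. Draw all probes $V_{j,p}$.
2. **For** $t=1,\dots,T$, observe $\hat\pi^{(t)}$ and draw $j_t$ uniformly from $[G]$. Let $p$ be the lowest level that fires or fails at $\hat\pi^{(t)}$.
   - **Firing round (level $p$ fires).** If $j_t$ is $p$-caught, take the smallest index $i\in V_{j_t,p}$ that catches it. Play $y_t=(j_t,p,i,\sigma)$, with $\sigma$ chosen so that $\sigma a_{j_t,p,i}^\top z_{j_t}(\hat\pi^{(t)})<0$. Otherwise play the first neutral class of $j_t$.
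   - **Level-$p$ reset (level $p$ fails but does not fire).** Play the first neutral class of $j_t$. Then redraw all probes of levels $1,\dots,p$.
   - **Escape (no such level exists).** Play the first neutral class of $j_t$.

A *level-$p$ epoch* starts in round 1 or immediately after a reset of level at least $p$. It ends with the next such reset, or at time $T$. We call it *completed* if it ends with a reset of level exactly $p$.

## 5 THEORETICAL ANALYSIS

Section 5.1 shows that completed epochs are long. Section 5.2 converts this into regret bounds. Section 5.3 gives upper bounds, and Section 5.4 treats calibration.

In Section 5.1 and Proposition 5.4, we fix an $M$-bit estimator and impose Assumption 4.1. Probabilities in Section 5.1 are over $A$, the seed, and the coins of Algorithm 1.

### 5.1 STEP I: COMPLETED EPOCHS ARE LONG

**Lemma 5.1 (Lowest Level).** *The probability that some completed level-1 epoch has fewer than $T_0$ rounds is at most $T\zeta$.*

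**Lemma 5.2 (Relearning).** *Let $2\le p\le D$. The probability that $A$ is regular and some completed level-$p$ epoch contains fewer than $b$ resets of level $p-1$ is at most $3T\zeta$.*

**Lemma 5.3 (Highest Level).** *The probability that an escape is preceded by fewer than $b$ resets of level $D$ is at most $\zeta$.*

The proofs are in Appendix B. Only Lemma 5.2 uses the memory limit.

### 5.2 STEP II: FROM EPOCHS TO REGRET

**Proposition 5.4 (Regret of the Construction).** *There is a regular $A$ for which, with probability at least $1/2$, at least $T/2$ rounds are firing rounds. For this $A$,*

$$\mathbb E R(T)\ge\frac{T\tau_1}{48\,\Phi\sqrt\Lambda}.$$

Choosing the parameters gives a nonasymptotic bound. We have not tried to optimize its constant.

**Theorem 5.5 (General Lower Bound).** *Let $C_0=2^{34}$. Let $D\ge2$ and $1\le d\le K\le T$ be integers, and put $\Phi=\min(\lfloor K/d\rfloor,2\cdot4^D)$. If*

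$$d\ \ge\ C_0D^3\Phi^2\Lambda^2\Big(\frac TK\Big)^{1/(D-1)}\Big(1+\frac MK\Big),\tag{3}$$

*then*

$$\mathcal R(K,T,M)\ \ge\ \frac{\sqrt{KT/d}}{(C_0D)^{D/2}\,\Phi^{3/2}\Lambda}.\tag{4}$$

*If $d=K$, the same bound holds for $\mathcal R_{\rm bd}(K,T,M)$.*

The two main results follow by taking $d$ slightly larger than $M/K$, and by taking $d=K$.

**Theorem 5.6 (Memory–Regret Trade-off).** *Fix $\delta\in(0,1)$ and $C\ge1$. For all sufficiently large $K$, all $K\le T\le K^C$ and all $K\le M\le K^{2-\delta}$,*

$$\mathcal R(K,T,M)\ge K^{1-\delta}\sqrt{T/M}.$$

**Theorem 5.7 (Bounded Scores).**

*(i) Fix $\delta\in(0,1)$ and $C\ge1$. There is $c=c(\delta,C)>0$ such that, for all sufficiently large $K$, all $K\le T\le K^C$ and all $M\le K^{2-\delta}$,*

$$\mathcal R_{\rm bd}(K,T,M)\ge c\,\sqrt T/\log K .$$

*(ii) Fix $r\ge8$. For all sufficiently large $K$, if $T\ge K$ and $M+K\le K^2/\Lambda^{r+6}$, then*

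$$\mathcal R_{\rm bd}(K,T,M)\ge T^{1/2-4/r}.$$

The proofs are in Appendix C. Part (ii) rules out any guarantee of the form $\mathrm{poly}(K)\,T^{1/2-\epsilon}$ below $K^2/\mathrm{polylog}(KT)$ bits. To see this, take $r>8/\epsilon$ and let $T$ be a sufficiently large power of $K$.

For a deterministic estimator, we can fix the coins of Algorithm 1 at an outcome where the regret is at least its expectation. The bounds then hold for one fixed label sequence.

### 5.3 MATCHING UPPER BOUNDS

The next proposition adds rounding to the algorithms of Orseau et al. [2017] and Hazan et al. [2007], so that they fit Definition 3.2.

**Proposition 5.8 (Finite-Precision Estimators).** *Let $\kappa=2+\log K$.*

*(i) If $M\ge K\lceil\log_2(KT+1)\rceil$, then rounded Soft-Bayes gives*

$$\mathcal R(K,T,M)\le2\sqrt{KT\kappa}+K\kappa,\qquad \mathcal R_{\rm bd}(K,T,M)\le2\sqrt{3T\kappa}.$$

*(ii) With $M=O(K^2\log T)$ bits, $\mathcal R_{\rm bd}(K,T,M)\le11K(1+\log(T+1))+4$.*

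The proof is in Section D.1. For polynomial horizons $T\ge K$, we obtain the following minimax regrets. In the first two rows, $M$ is at least the size in Proposition 5.8(i).

| Scores | Memory in bits | Minimax regret |
|---|---|---|
| arbitrary | $K^{1+o(1)}$ | $K^{1/2+o(1)}\sqrt T$ |
| bounded | up to $K^{2-\delta}$ | $\sqrt T$, within a factor $O(\log^{3/2}K)$ |
| bounded | order $K^2\log T$ | $O(K\log T)$ |

### 5.4 ANALYSIS OF CALIBRATION ERROR

The predictor of Section 4.2 is badly calibrated. Diluting it makes the calibration error small at the price of a shorter effective horizon.

**Corollary 5.9 (Nearly Calibrated Predictors).** *Fix $\delta\in(0,1)$ and $C\ge1$, and let $K$ be sufficiently large. Let $0<\varepsilon\le1$ and $T'=\lfloor\varepsilon^2T/4\rfloor$. Suppose $K\le T'\le K^C$ and $K\le M\le K^{2-\delta}$. For every $M$-bit estimator, there are an instance with $\mathcal E(f)\le\varepsilon$ and a label process such that*

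$$\mathbb E R(T)\ge\tfrac12K^{1-\delta}\sqrt{T'/M}.$$

The proof is in Section D.2.

## 6 CONCLUSION

When labels may adapt and the predictor may be miscalibrated, the $\sqrt T$ likelihood regret of Soft-Bayes is a consequence of its memory size. On polynomial horizons, no estimator of comparable size improves its bound by a power of $K$ or $T$. A smaller power of $T$ requires nearly quadratic memory.

Three questions remain open here. We do not know whether $K\sqrt{T/M}$ is attainable for unbounded scores at intermediate memory sizes. We have no lower bound for randomized estimators against labels fixed in advance. We also do not know whether exact calibration removes the obstruction.

---

# Supplementary Material

Assumption 4.1 holds in Appendices A and B and in Section C.1. It implies

$$K\ge d\ge8n,\qquad n\ge4096\,b\Lambda,\qquad T_0\ge64 .$$

Each of $G$, $T+1$, $n+2$ and $4n+1$ is at most $e^\Lambda$. Consequently,

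$$(2/\zeta)\,(T+1)^b\,G\ \le\ e^{(b+4)\Lambda}\ \le\ 2^n.\tag{5}$$

## A REGULARITY OF THE ROWS

**Lemma A.1.** *The rows $A$ are regular with probability at least $1-3\zeta$.*

*Proof.* There are at most $K^2/4$ entries. Each exceeds $L$ in absolute value with probability at most $2e^{-9\Lambda/2}$. The first condition therefore fails with probability at most $\zeta$.

An $n\times d$ standard Gaussian matrix has norm greater than $\sqrt n+\sqrt d+u$ with probability at most $e^{-u^2/2}$ [Davidson and Szarek, 2001]. Taking $u=\sqrt d$, the second condition fails with probability at most $GDe^{-d/2}\le\zeta$.

For the third condition, stack $A_{j,1},\dots,A_{j,D}$. The columns are $d$ independent standard Gaussian points in $\mathbb R^{Dn}$. By Wendel [1962], their convex hull misses the origin with probability

$$\mathbb P\big(\mathrm{Bin}(d-1,1/2)\le Dn-1\big).$$

Since $Dn\le d/4$, Hoeffding's inequality bounds this by $e^{-(d-1)/8}$. The sum over all groups is at most $\zeta$. ∎

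## B PROOFS FOR SECTION 5.1: COMPLETED EPOCHS ARE LONG

All bounds in this appendix hold for each value of the seed $\omega$, so we fix it throughout.

### B.1 PROOF OF LEMMA 5.1

Condition on $A$ and on the history up to the start of a level-1 epoch, excluding its fresh level-1 probes. Condition also on the current probes of the higher levels and on all future group draws. The level-1 probes remain independent and uniform.

**Step 1: Listing the possible estimates.** Describe each round before the end of the epoch by one of $n+2$ symbols:

- level 1 did not fire;
- level 1 fired and a neutral class was played;
- level 1 fired and row $i\in[n]$ was played.

Given the current estimate, the symbol determines the label and hence the next state. The estimates in rounds numbered below $T_0$ within the epoch therefore lie in a list that does not depend on the level-1 probes. The list has at most $(n+2)^{T_0}\le e^{kh/8}$ elements.

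**Step 2: Bounding the probability for one estimate.** Fix $\pi$ in the list. If $\pi$ causes a level-1 reset, more than $\varphi_1G/2$ groups are 1-rough but not 1-caught. By (2), there are at least $h$ of them.

A 1-rough group is not caught with probability at most $(3/4)^k$, independently across groups. Since $\log G\le k/512$, the probability of a reset at $\pi$ is at most

$$G^h(3/4)^{kh}\le e^{-kh/4}.$$

**Step 3: Combining the bounds.** The epoch is completed in fewer than $T_0$ rounds with conditional probability at most $e^{-kh/8}\le\zeta$. There are at most $T$ starting rounds. ∎

### B.2 LEMMA B.1: A SHORT LIST INDEPENDENT OF THE HIDDEN ROWS

Fix a level $u$. Consider a run from a given round and state, with given probes above level $u$ and fresh probes at levels $1,\dots,u$. Sample its coins in advance. They consist of the group draws and, for each level up to $u$, the sequence of probes to be used at that level. Denote these coins by $\xi$.

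Call a level-$u$ row *hidden* if its index belongs to none of the first $b$ level-$u$ probes of its group. Each group has at least $n-bk=7n/8$ hidden rows. Given $\xi$ and all other rows, the hidden rows are independent standard Gaussian vectors.

**Lemma B.1.** *Fix the starting data, the coins $\xi$, and all rows that are not hidden. These determine a set $\mathcal L\subset\Delta^{K-1}$ with $|\mathcal L|\le(T+1)^b$ and the following property. For any values of the hidden rows, $\mathcal L$ contains $\hat\pi^{(t)}$ for every round $t\le T$ that is preceded in the run by fewer than $b$ level-$u$ resets and no higher reset.*

*Proof.* Before such a round, only the first $b$ level-$u$ probes are used. No hidden row is shown to the estimator, and no hidden row enters a firing test. The hidden rows affect the run only by determining when the level-$u$ resets occur.

Given the set of those rounds, we can therefore simulate the run without the hidden rows. There are at most $(T+1)^{b-1}$ such sets and at most $T$ choices of $t$. Let $\mathcal L$ collect the resulting estimates. ∎

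### B.3 LEMMA B.2: NEW DIRECTIONS RARELY FIT THE HIDDEN ROWS

**Lemma B.2.** *In the setting of Section B.2, let $\pi_1,\dots,\pi_w\in\Delta^{K-1}$ and $I_1,\dots,I_w\subset[G]$ be fixed independently of the hidden rows. Suppose that*

$$\mathrm{dist}\big(z_j(\pi_r),\ \mathrm{span}\{z_j(\pi_1),\dots,z_j(\pi_{r-1})\}\big)\ge64\,\tau_u\quad\text{for all }r\text{ and }j\in I_r .\tag{6}$$

*Then the probability that, for every $r$, no group in $I_r$ is $u$-rough at $\pi_r$ is at most $4^{-n\sum_r|I_r|}$.*

*Proof.* Put $N=\sum_r|I_r|$. If group $j$ is not $u$-rough at $\pi_r$, then at least $7n/8-n/4\ge n/2$ of its hidden rows $a$ satisfy

$$|a^\top z_j(\pi_r)|\le\tau_u .$$

For each pair $(r,j)$ with $j\in I_r$, specify $n/2$ such rows. There are at most $2^{nN}$ specifications.

Consider one hidden row $a$ of a group $j\in I_r$, and condition on its inner products with $z_j(\pi_1),\dots,z_j(\pi_{r-1})$. By (6), the variable $a^\top z_j(\pi_r)$ is Gaussian with standard deviation at least $64\tau_u$. Whatever its conditional mean, it lies in $[-\tau_u,\tau_u]$ with probability at most $1/64$.

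Different rows are independent, so one specification holds with probability at most $64^{-nN/2}=8^{-nN}$. A union bound gives $4^{-nN}$. ∎

### B.4 LEMMA B.3: A FRESH PROBE FORCES A NEW DIRECTION

**Lemma B.3.** *Let $p\ge2$, and fix level-$p$ rows with $\|A_{j,p}\|_{\rm op}\le3\sqrt d$ for all $j$. Fix subspaces $S_1,\dots,S_G\subset\mathbb R^d$ of dimension at most $m$. With probability at least $1-\zeta/2$ over the level-$p$ probes, the following holds for all $\pi$ and $j$. If group $j$ is $p$-rough but not $p$-caught at $\pi$, then*

$$\mathrm{dist}(z_j(\pi),S_j)\ge64\,\tau_{p-1}.$$

*Proof.* **Step 1: Counting the relevant sets of rows.** For $s\in S_j$, define

$$B_j(s)=\{i:|a_{j,p,i}^\top s|>3\tau_p/4\}.$$

This set is determined by the signs of $2n$ affine functions on $S_j$.

Let $F(N,m)$ be the largest number of sign vectors in $\{-,0,+\}^N$ realized by $N$ affine functions on $\mathbb R^m$. A new hyperplane adds two sign vectors for each face that it cuts, so

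$$F(N,m)\le F(N-1,m)+2F(N-1,m-1).$$

By induction, $F(N,m)\le(2N+1)^m$. Each group thus has at most $(4n+1)^m\le e^{m\Lambda}$ different sets $B_j(s)$.

**Step 2: Hitting every large set.** A fixed set of more than $n/8$ indices meets a probe in fewer than $k/16$ indices with probability at most $e^{-k/64}$. This is the multiplicative Chernoff bound, which remains valid for sampling without replacement [Hoeffding, 1963]. Moreover,

$$Ge^{m\Lambda-k/64}\le e^{(1-7m)\Lambda}\le\zeta/2 .$$

Hence, with probability at least $1-\zeta/2$, every set $B_j(s)$ of size greater than $n/8$ contains at least $k/16$ elements of $V_{j,p}$. We work on this event.

**Step 3: Bounding the distance.** Suppose group $j$ is $p$-rough but not $p$-caught. Write $z_j(\pi)=s+e$, where $s$ is the orthogonal projection onto $S_j$. We claim that at least $k/16$ rows satisfy $|a_{j,p,i}^\top e|>\tau_p/4$.

This is immediate if more than $n/8$ rows do. Otherwise, roughness gives $|B_j(s)|>n/4-n/8=n/8$. By Step 2, at least $k/16$ elements of the probe lie in $B_j(s)$. Because the group is not caught, each of them satisfies $|a_{j,p,i}^\top z_j(\pi)|\le\tau_p/2$, and hence $|a_{j,p,i}^\top e|>\tau_p/4$. This proves the claim.

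It follows that

$$9d\,\|e\|_2^2\ \ge\ \|A_{j,p}e\|_2^2\ \ge\ k\tau_p^2/256 .$$

Therefore $\|e\|_2\ge(\tau_p/48)\sqrt{k/d}=64\tau_{p-1}$. ∎

### B.5 PROOF OF LEMMA 5.2

Call a level-$p$ epoch *short* if it is completed and contains fewer than $b$ resets of level $p-1$.

**Step 1: Fixing the starting configuration.** A configuration $c$ consists of a starting round, a state of the estimator, and all probes above level $p$. The number of configurations is at most

$$T\,2^M\,2^{GDn}\le T\,2^{M+K}.$$

Fix $c$, independently of $A$. Let $V$ denote the fresh level-$p$ probes of all groups. Let $\xi$ denote the other coins, sampled in advance as in Section B.2 with $u=p-1$. Define

$$Q(A,c,\xi)=\mathbb P_V(\text{the epoch started from }c\text{ is short}),\qquad Q(A,c)=\mathbb E_\xi\, Q(A,c,\xi).$$

In Steps 2–4 we fix $\xi$ and all rows except the hidden rows of level $p-1$, which we denote by $H$. We assume that the level-$p$ rows satisfy the norm bound of Lemma B.3. Lemma B.1 supplies, for each $V$, a list $\mathcal L(V)$ that does not depend on $H$.

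**Step 2: What a short epoch produces.** Let $\pi$ be the estimate in the last round of a short epoch. Then $\pi\in\mathcal L(V)$. At $\pi$, level $p$ fails and does not fire, and level $p-1$ does not fail.

Consider the groups that are $p$-rough, not $p$-caught, and not $(p-1)$-rough at $\pi$. Their number is greater than

$$\varphi_pG-\varphi_pG/2-\varphi_{p-1}G=\varphi_{p-1}G .$$

By (2), there are at least $h$ such groups.

**Step 3: Replaying the epoch.** Draw independent copies $V^1,\dots,V^m$ of $V$, keeping $c$ and $\xi$ unchanged. In particular, the same rows are hidden in all copies.

Let $\mathcal W$ be the event that there exist $\pi_r\in\mathcal L(V^r)$ and $I_r\subset[G]$ with $|I_r|=h$, for $r\in[m]$, such that:

- condition (6) holds with $u=p-1$; and
- for every $r$, no group in $I_r$ is $(p-1)$-rough at $\pi_r$.

Fix $H$ with $Q(A,c,\xi)>\zeta$, and construct the points one at a time. Given $\pi_1,\dots,\pi_{r-1}$, let $S_j$ be the span of $z_j(\pi_1),\dots,z_j(\pi_{r-1})$. These subspaces do not depend on $V^r$.

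With conditional probability at least $\zeta-\zeta/2$, the probes $V^r$ both give a short epoch and satisfy the conclusion of Lemma B.3 for these subspaces. In that case, Step 2 supplies $\pi_r$ and $I_r$ with the required properties. Therefore

$$\mathbb P(\mathcal W\mid H)\ge(\zeta/2)^m\qquad\text{whenever }Q(A,c,\xi)>\zeta .\tag{7}$$

**Step 4: Reversing the order of conditioning.** Now fix $V^1,\dots,V^m$ and let $H$ be random. There are at most $((T+1)^bG^h)^m$ choices of the points $\pi_r$ and the sets $I_r$. Neither these choices nor condition (6) depends on $H$. Lemma B.2 gives

$$\mathbb P(\mathcal W)\le\big((T+1)^bG^h4^{-nh}\big)^m .\tag{8}$$

Combining (7), (8) and (5), and using $nhm\ge M+2K$, we obtain

$$\mathbb P_H\big(Q(A,c,\xi)>\zeta\big)\le\Big(\frac2\zeta(T+1)^bG^h4^{-nh}\Big)^m\le2^{-nhm}\le2^{-M-2K}.\tag{9}$$

**Step 5: Passing to every configuration.** If $Q(A,c)>2\zeta$, then $\mathbb P_\xi(Q(A,c,\xi)>\zeta)>\zeta$. Average (9) over the fixed rows and over $\xi$, and apply Markov's inequality. This gives

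$$\mathbb P_A\big(A\text{ is regular and }Q(A,c)>2\zeta\big)\le2^{-M-2K}/\zeta .$$

The sum over all configurations is at most $T2^{-K}/\zeta$. This is at most $\zeta$, because $K\log2\ge5\Lambda$.

Outside this event, a regular $A$ satisfies $Q(A,c)\le2\zeta$ for *every* $c$. This includes the configurations reached in the actual run, however they depend on $A$. Each level-$p$ epoch uses fresh coins, so its conditional probability of being short is at most $2\zeta$. The total probability is at most $\zeta+2T\zeta\le3T\zeta$. ∎

### B.6 PROOF OF LEMMA 5.3

Apply Section B.2 with $u=D$, starting from round 1. An escape preceded by fewer than $b$ level-$D$ resets occurs at a point $\pi\in\mathcal L$.

At an escape, at most $G/4$ groups are $D$-rough, so some group $j$ is not. Every point of $\Delta^{d-1}$ has norm at least $d^{-1/2}=64\tau_D$. Thus (6) holds for the single point $\pi$ and the set $\{j\}$.

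By Lemma B.2 and (5), the probability in question is at most

$$(T+1)^b\,G\,4^{-n}\le2^{-n}\le\zeta .\qquad∎$$

## C PROOFS FOR SECTION 5.2: FROM EPOCHS TO REGRET

### C.1 PROOF OF PROPOSITION 5.4

**Step 1: Choosing the rows.** The exceptional events of Lemmas A.1 and 5.1–5.3 have total probability at most

$$\big(3+T+3(D-1)T+1\big)\zeta\le3DT\zeta\le1/2 .$$

Hence there is a regular $A$ for which none of them occurs, with conditional probability at least $1/2$.

**Step 2: Counting firing rounds.** Suppose none of these events occurs. For $p\ge2$, each completed level-$p$ epoch contains at least $b$ disjoint completed level-$(p-1)$ epochs. By induction, every completed level-$p$ epoch has at least $b^{p-1}T_0$ rounds.

An escape would be preceded by at least $b^DT_0\ge T$ rounds, so no escape occurs. The number of resets is at most

$$\sum_{p=1}^D\frac{T}{b^{p-1}T_0}\le\frac{2T}{T_0}\le\frac T2 .$$

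All the remaining rounds are firing rounds.

**Step 3: Bounding the regret in each round.** Let $\pi^*$ equal $z_j^*/G$ on each group $j$ and zero elsewhere. Let $\mu_{t,j}$ be the mass that $\hat\pi^{(t)}$ gives to group $j$. Since $A$ is regular, no entry is clipped, and

$$\tilde\ell(x_t;\hat\pi^{(t)})-\tilde\ell(x_t;\pi^*)=\log\frac1{G\mu_{t,j_t}}+\Gamma_t .$$

Here $\Gamma_t=0$ for a neutral label. For the label $(j,p,i,\sigma)$, the choice of sign gives

$$\Gamma_t=-\log\Big(1-\frac{|a_{j,p,i}^\top z_j(\hat\pi^{(t)})|}{2L}\Big)\ge\frac{\tau_p}{4L}\ge\frac{\tau_1}{4L}.$$

Condition on everything before the draw of $j_t$. The first term has nonnegative expectation by Jensen's inequality, because $\sum_j\mu_{t,j}\le1$. Whether the round is a firing round is already determined. If it is, then by (2) the group $j_t$ is caught with probability at least $h/G\ge1/\Phi$. Consequently,

$$\mathbb E R(T)\ge\frac{\tau_1}{4L\Phi}\,\mathbb E[\text{number of firing rounds}].\tag{10}$$

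By Steps 1 and 2, the expectation on the right is at least $T/4$. Substituting $L=3\sqrt\Lambda$ finishes the proof. ∎

### C.2 PROOF OF THEOREM 5.5

**Step 1: Choosing the parameters.** Set

$$G=\lfloor K/d\rfloor,\qquad X=2^{10}D\Phi\Lambda\,T/K,\qquad b=\lceil X^{1/(D-1)}\rceil,\qquad k=\Big\lfloor\frac d{32Db}\Big\rfloor .$$

Then $2\le b\le2X^{1/(D-1)}\le2^{11}D\Phi\Lambda(T/K)^{1/(D-1)}$. Condition (3) therefore gives

$$d\ge2^{21}D^2\Phi\Lambda\,b\,(1+M/K).\tag{11}$$

In particular, $k\ge d/(64Db)$. Also $G\ge K/(2d)$ and $d/(8D)\le n\le d/(4D)$.

**Step 2: Verifying Assumption 4.1.** The conditions $Gd\le K$ and $4Dn\le d$ are immediate. Since $nG\ge K/(16D)$,

$$m\le1+16D\Phi(M+2K)/K\le33D\Phi(1+M/K).$$

Together with (11), this gives $k\ge512m\Lambda$. Finally,

$$T_0\ge\frac{K}{2^{10}Db\Phi\Lambda},\qquad\text{so}\qquad b^DT_0\ge\frac{b^{D-1}T}{X}\ge T .$$

**Step 3: Evaluating the bound.** We have $k/d\ge1/(64Db)$ and $b^{D-1}\le2^{D-1}X$. Since $2\cdot64\cdot3072^2\le2^{31}$,

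$$\tau_1\ge\frac1{64\sqrt d}\,(2^{31}D)^{-(D-1)/2}\,X^{-1/2}.$$

Proposition 5.4 and $48\cdot64\cdot32\le2^{17}$ now give

$$\mathbb E R(T)\ge\frac{\sqrt{KT/d}}{2^{17}\sqrt D\,(2^{31}D)^{(D-1)/2}\,\Phi^{3/2}\Lambda}.$$

This implies (4). When $d=K$, we have $G=1$ and the instance is bounded. ∎

### C.3 PROOF OF THEOREM 5.6

Take $D=1+\lceil2C/\delta\rceil$ and $d=\lfloor K^{\delta-1}M\rfloor$. Then $K^{\delta-1}M/2\le d\le K$.

Both $D$ and $\Phi$ are bounded in terms of $\delta$ and $C$. Moreover, $\Lambda\le(C+1)\log K$ and $(T/K)^{1/(D-1)}\le K^{\delta/2}$. The right side of (3) is therefore $O(K^{\delta/2-1}M\log^2K)$, so (3) holds for large $K$.

By (4), the minimax regret is $\Omega(K^{1-\delta/2}\sqrt{T/M}/\log K)$. For large $K$, this exceeds $K^{1-\delta}\sqrt{T/M}$. ∎

### C.4 PROOF OF THEOREM 5.7

Take $d=K$, so that $\Phi=1$. Condition (3) becomes

$$K^2\ge C_0D^3\Lambda^2\,(T/K)^{1/(D-1)}\,(M+K),\tag{12}$$

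and the lower bound (4) becomes $\sqrt T/((C_0D)^{D/2}\Lambda)$.

**Part (i).** Take $D=1+\lceil2C/\delta\rceil$. The right side of (12) is $O(K^{2-\delta/2}\log^2K)$, so (12) holds for large $K$. The claim follows because $D$ is constant and $\Lambda=O(\log K)$.

**Part (ii).** Take $D=1+\lceil\log T/(r\log\Lambda)\rceil$, so that $T^{1/(D-1)}\le\Lambda^r$. For large $K$, both $C_0$ and $D$ are at most $\Lambda$. The right side of (12) is then at most $\Lambda^{r+6}(M+K)\le K^2$.

The hypothesis also gives $\Lambda^r\le K\le T$. Hence

$$(C_0D)^{D/2}\Lambda\le\Lambda^{D+1}\le\Lambda^3\,T^{1/r}\le T^{4/r}.\qquad∎$$

## D PROOFS FOR SECTIONS 5.3 AND 5.4

### D.1 PROOF OF PROPOSITION 5.8

Write $g_t=q(x_t)/(q(x_t)^\top\hat\pi^{(t)})$. The regret against a fixed $\pi$ is $\sum_t\log(g_t^\top\pi)$. Both estimators below output strictly positive vectors, so $g_t$ is well defined.

**Part (i).** Start from the uniform vector. For a parameter $\beta>0$, compute the Soft-Bayes update

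$$\pi^+_i=\hat\pi^{(t)}_i\,\frac{1+\beta g_{t,i}}{1+\beta}.$$

Round each coordinate of $(1-1/T)\pi^++\mathbf 1/(KT)$ up or down to a multiple of $1/(KT)$, preserving the sum. Call the result $\hat\pi^{(t+1)}$. It fits in the stated memory and satisfies $\hat\pi_i^{(t+1)}\ge(1-1/T)\pi_i^+$. Telescoping gives, for every $i$,

$$\sum_t\log\frac{1+\beta g_{t,i}}{1+\beta}\le\log K-T\log(1-1/T)\le\kappa .\tag{13}$$

The rest follows Orseau et al. [2017]. Let $\gamma_t=\max_ig_{t,i}$, and put

$$\theta_t=\frac{\log(1+\beta\gamma_t)}{\beta\gamma_t}\ge\frac1{1+\beta\gamma_t}.$$

By concavity, $\log(1+\beta g_{t,i})\ge\theta_t\beta g_{t,i}$. Hence

$$\frac1\beta\sum_i\pi_i\log\frac{1+\beta g_{t,i}}{1+\beta}\ \ge\ \theta_t\,g_t^\top\pi-1\ \ge\ \log(g_t^\top\pi)-\log(1+\beta\gamma_t).$$

Summing over $t$ and using (13) gives

$$R(T)\le\kappa/\beta+\sum_t\log(1+\beta\gamma_t).$$

In general, (13) bounds the last sum by $\sum_{i,t}\log(1+\beta g_{t,i})\le K\kappa+KT\beta$. For a bounded instance, $\gamma_t\le3$, so the sum is at most $3T\beta$. Choose $\beta=\sqrt{\kappa/(KT)}$ in the first case and $\beta=\sqrt{\kappa/(3T)}$ in the second.

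**Part (ii).** For a bounded instance, $g_t-\mathbf 1\in[-2/3,2]^K$. Let $v_t$ be this vector rounded toward zero to multiples of $1/T$. Put $\psi(u)=-u+u^2/18$. On $[-2/3,2]$,

$$-\log(1+u)\ge\psi(u),\qquad|\psi'|\le2,\qquad\psi''\ge(\psi')^2/11 .$$

Since $(g_t-\mathbf 1)^\top\hat\pi^{(t)}=0$, the first two inequalities give

$$\sum_t\log(g_t^\top\pi)\le\sum_t\big[\psi(v_t^\top\hat\pi^{(t)})-\psi(v_t^\top\pi)\big]+4 .$$

The third says that the losses $\pi\mapsto\psi(v_t^\top\pi)$ are $\alpha$-exp-concave with $\alpha=1/11$.

Output the mean of the density on the simplex proportional to $\exp(-\alpha\sum_{s<t}\psi(v_s^\top\pi))$. For $\alpha$-exp-concave losses in dimension at most $K$, this rule has regret at most $\alpha^{-1}K(1+\log(T+1))$ [Hazan et al., 2007, Theorem 7]. It needs only $\sum_sv_s$ and $\sum_sv_sv_s^\top$, which can be stored exactly in $O(K^2\log T)$ bits. ∎

### D.2 PROOF OF COROLLARY 5.9

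**Step 1: Diluting the instance.** Put $\rho=\varepsilon^2/2$. Add to the instance of Section 4.2 a *blank* feature on which $f$ is uniform. Let every class emit its original feature with probability $\rho$, and the blank otherwise.

The true posterior at the blank is uniform. At any other feature, the squared calibration error is at most 2. Thus $\mathcal E(f)^2\le2\rho=\varepsilon^2$. In a blank round, all estimates have the same loss.

**Step 2: Removing the blanks from the estimator.** The positions of the blanks are independent of the labels, and their score is a known constant. Given an $M$-bit estimator for horizon $T$, define another for horizon $T'$ as follows. It draws the blank positions from its seed and simulates the blank rounds internally. If the simulation passes time $T$, it continues arbitrarily.

This estimator also uses $M$ bits. Apply Proposition 5.4 to it, with the parameters of Section C.3 at horizon $T'$, to obtain $A$.

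**Step 3: Transferring the lower bound.** In the diluted stream, run Algorithm 1 but discard any change of probes made in a blank round. After $T'$ nonblank rounds, play a neutral class of a uniformly drawn group. Up to time $T$, the first $T'$ nonblank rounds have the law of the game in Step 2.

The expected number of nonblank rounds is $\rho T\ge2T'$. There are fewer than $T'$ of them with probability at most $e^{-T'/4}\le1/4$. Hence, with probability at least $1/4$, there are at least $T'/2$ nonblank firing rounds.

Inequality (10) continues to hold when only nonblank firing rounds are counted. Their expected number is at least $T'/8$, which is half the value used in Proposition 5.4. The bound of Theorem 5.6 at horizon $T'$ therefore holds with an extra factor $1/2$. ∎
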